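\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\vv}{\bm{v}}
\newcommand{\yy}{\bm{y}}
\newcommand{\uu}{\bm{u}}
\newcommand{\zz}{\bm{z}}
\DeclareMathOperator{\re}{Re}

\title{\huge\bf Self-Sustained Collision Cascades in Vehicle Platoons\\ with Delayed Communication and Inelastic Impacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when collisions feed further collisions in a platoon under delayed consensus feedback. The vehicles are identical point masses that rebound with a constant restitution coefficient $e\in[0,1)$. The controllers stay active after contact, and no noise acts after the initial disturbance. For path graphs with weight $\lambda/4$ and complete graphs with weight $\lambda/n$, we prove that there is a threshold at $e=1-\lambda\tau+O(\tau^2)$ as the delay $\tau$ tends to zero with the gains fixed. Below it, the energy absorbed by all collisions is at most a constant times the energy of the initial disturbance, independently of the number $n$ of vehicles. Above it, no such constant exists, although the platoon is linearly stable. The upper bound extends to every connected undirected graph, with a condition and a constant that in general depend on a ratio of Laplacian eigenvalues. On the path, at about twice the critical delay, one push of size independent of $n$ makes every consecutive pair collide. For path and complete graphs we also give an explicit rectangle of linearly stable tunings at which no size-independent bound holds for any $e$, including $e=0$. The main tool is an inequality for arbitrary sequences of inelastic impacts in a chain, whose constants depend neither on $n$ nor on the number of impacts.
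\end{abstract}

\section{Introduction}

A collision inside a dense platoon changes the velocities of two vehicles almost instantly. Their controllers, and those of their neighbors, learn of the change only after a communication delay. In the meantime they act on velocities that no longer exist, and a command meant to damp the motion may reinforce it. A basic safety question is whether the resulting sequence of collisions dies out or sustains itself.

Liu, Somarakis, and Motee \cite{LSM} approach cascading collisions through the steady state of a noisy linear platoon. Building on \cite{SGM,LSM21,LSM22}, they compute the Average Value-at-Risk of one gap given that other gaps have closed, and they derive delay-induced limits on this risk. Related work treats distributional ambiguity \cite{PLAM}, the entropic risk of a single collision \cite{PM}, and cascading deviations in multi-agent networks \cite{LPSM}. In these linear models a failure exerts no force, and vehicles pass through one another. The conditional risk therefore measures how much one collision reveals about another. It does not describe one collision causing the next.

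We keep the vehicles, the feedback law, and the delay of \cite{LSM}, and we add the contact forces. To see whether a cascade supplies its own energy, we switch off the noise and start from an arbitrary disturbance. We then compare the energy absorbed by all later collisions with the energy of that disturbance. As in string stability \cite{SH}, we ask whether this ratio is bounded independently of the size of the platoon.

Impacts with restitution in strings of vehicles were modeled by Lygeros and Lynch \cite{LL}, who studied emergency braking. It is also well known in teleoperation that delay can destroy passivity and destabilize contact \cite{AS}. We know of no earlier size-independent criterion for a delayed platoon with impacts. One difficulty is that inelastic particles can collide infinitely often in finite time \cite{MY}, so estimates that depend on the number of impacts are of no use.

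{\it Our Contributions:}
Let $e\in[0,1)$ be the restitution coefficient and $\sigma=(1-e)/(1+e)$. Section \ref{sec:bound} proves an inequality that bounds the velocity change in any sequence of impacts by the dissipated energy and the applied input (Theorem \ref{thm:impact}). It yields an explicit condition under which a linearly stable platoon has bounded cascades and recovers from every disturbance (Theorem \ref{thm:bounded}). The bound is independent of $n$ when the link weights are a nonincreasing function of the distance between labels. On other graphs it also depends on a ratio of Laplacian eigenvalues. Section \ref{sec:special} constructs self-sustained collisions on complete and finite-range graphs (Theorem \ref{thm:pattern}). It also shows that on a path with weight $k$, one sufficiently strong push of fixed size travels through the whole platoon if $\sigma\le k\tau\le1/2$ (Theorem \ref{thm:front}). Section \ref{sec:limit} combines these results to locate the threshold on path and complete graphs, to first order in the delay. Section \ref{sec:case} evaluates the criteria at the tunings considered in \cite{LSM}.

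Several methods are borrowed. Measure-valued contact forces and time stepping follow Moreau \cite{Mor}, and the truncation in the proof of Theorem \ref{thm:bounded} is customary in input--output stability \cite{DV}. The periodic motions are found by Tsypkin's method for relay systems \cite{Tsy}. The transfer of an explicit motion to the interior of a finite chain resembles an argument of Farnam and Sarlette \cite{FS}, although here impacts can carry boundary effects faster than communication does. To our knowledge, Theorem \ref{thm:impact} and the resulting threshold are new.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\bm 1$ for the vector of ones, $s^\pm=\max\{\pm s,0\}$, and $\jj=\sqrt{-1}$. For $1\le i<n$, the vector $\al_i\in\R^n$ has entry $-1$ in position $i$, entry $1$ in position $i+1$, and zeros elsewhere. Thus
\begin{equation}\label{eq:obtuse}
\|\al_i\|^2=2,\qquad \al_i^T\al_l\le0\quad(i\ne l).
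\end{equation}

The communication graph $\mathcal G$ is connected and undirected, with weights $k_{il}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We call $\mathcal G$ \emph{monotone} if $k_{il}=k_{|i-l|}$ with $k_1\ge k_2\ge\dots\ge0$. Uniformly weighted path and complete graphs are monotone. We set
\[
\kappa(\mathcal G)=\begin{cases}1&\text{if $\mathcal G$ is monotone,}\\ \lambda_n/\lambda_2&\text{otherwise.}\end{cases}
\]

\section{Problem Statement}

Consider $n$ vehicles of unit mass on a line, with positions $x_1\le\dots\le x_n$ and velocities $v_1,\dots,v_n$. Let $r>0$ be the target spacing and $y_i=x_i-ir$. The gap and relative velocity of the $i$'th pair are
\[
d_i=r+\al_i^T\yy,\qquad w_i=\al_i^T\vv .
\]
The input is the delayed feedback law of \cite{LSM},
\begin{equation}\label{eq:u}
\uu(t)=-L\vv(t-\tau)-\beta L\yy(t-\tau),\qquad \beta,\tau>0.
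\end{equation}

An impact of pair $i$ conserves momentum and turns a closing speed $c$ into a separation speed $ec$. It is the map
\begin{equation}\label{eq:T}
T_i(\vv)=\vv+\frac{1+e}{2}\,(\al_i^T\vv)^-\,\al_i ,
\end{equation}
and it dissipates the energy $(1-e^2)c^2/4$. Throughout,
\[
e\in[0,1),\qquad \sigma=\frac{1-e}{1+e}\in(0,1].
\]

The initial data are a Lipschitz position history on $[-\tau,0]$ with nonnegative gaps, and a vector $\vv(0-)$. The derivative of the history is the past velocity. The vector $\vv(0-)$ may differ from it, which models a push at time zero. A \emph{motion} continues the history by $\dot{\bm x}=\vv$, where $\vv$ is right-continuous and locally of bounded variation on $[0,\infty)$, subject to two rules.

\begin{itemize}
\item[(M1)] The gaps remain nonnegative, and $\dd\vv=\uu\,\dd t+\sum_i\al_i\,\dd\mu_i$ on $[0,\infty)$. Here $\mu_i$ is a nonnegative, locally finite measure carried by $\{t:d_i(t)=0\}$.
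\item[(M2)] For each $t\ge0$, the vector $\vv(t)$ lies in the closure of the set of vectors obtained from $\vv(t-)$ by applying finitely many (possibly zero) maps $T_i$ with $d_i(t)=0$.
\end{itemize}

This definition allows lasting contact, accumulation of impacts, and any order of resolving simultaneous impacts. Motions need not be unique, and our theorems hold for all of them.

The \emph{damage} during a time interval $I$ is the energy absorbed by impacts,
\[
\D(I)=\frac12\sum_{t\in I}\big(\|\vv(t-)\|^2-\|\vv(t)\|^2\big).
\]
With $\bar v$ the mean velocity, the disturbance energy is
\[
E=\tfrac12\|\vv-\bar v\bm 1\|^2+\tfrac\beta2\,\yy^TL\yy .
\]
Let $E_0$ be the larger of $E(0-)$ and the essential supremum of $E$ over the history. The \emph{cascade amplification} is
\begin{equation}\label{eq:A}
\A=\sup\frac{\D([0,\infty))}{E_0},
\end{equation}
where the supremum is over all initial data with $E_0>0$ and all motions.

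Without delay, $E(t)+\D([0,t])$ would be nonincreasing, so that $\A\le1$ on every graph. The {\it problem} is to decide for which delays, gains, and restitution coefficients $\A$ remains bounded as the platoon grows.

\section{Preliminary Results}

\subsection{Stability without Contact}

If vehicles may pass through one another, the platoon converges to its target spacing and a common velocity if and only if \cite{SGM,LSM}
\begin{equation}\label{eq:stable}
(\lambda_i\tau,\beta\tau)\in S\quad(2\le i\le n),\qquad
S=\Big\{(\zeta\sin\zeta,\,s):\ 0<\zeta<\frac\pi2,\ 0<s<\zeta\cot\zeta\Big\}.
\end{equation}
We then call the platoon \emph{linearly stable}. As for any autonomous linear retarded equation, the convergence is exponential \cite{HL}. Condition \eqref{eq:stable} implies $\beta\tau<1$. It holds whenever $(a,\beta\tau)\in S$ for some $a\ge\lambda_n\tau$.

\subsection{Motions with Contact}

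\begin{lemma}\label{lem:exist}
Every choice of initial data has a motion defined for all $t\ge0$.
\end{lemma}

\begin{lemma}\label{lem:basic}
In every motion, $w_i=0$ almost everywhere with respect to the nonatomic part $\mu_i^c$ of $\mu_i$, and
\begin{equation}\label{eq:energy}
\tfrac12\|\vv(t)\|^2+\D([0,t])=\tfrac12\|\vv(0-)\|^2+\int_0^t\vv^T\uu .
\end{equation}
Moreover, let $c_i=w_i(t-)^-$ if $d_i(t)=0$, and $c_i=0$ otherwise. Then
\begin{equation}\label{eq:atom}
\mu_i(\{t\})\ge\frac{1+e}{2}\,c_i,\qquad \D(\{t\})\ge\frac{1-e^2}{4}\sum_ic_i^2 .
\end{equation}
\end{lemma}

By \eqref{eq:atom}, at most $4\A E_0/((1-e^2)c^2)$ collisions have closing speed at least $c$. A bound on $\A$ therefore limits both the number and the severity of collisions.

\section{Bounded Cascades on General Graphs}\label{sec:bound}

\subsection{An Inequality for Sequences of Impacts}

Delayed damping supplies energy only if the current velocity differs substantially from the measured one. We therefore need to know how much energy the impacts must dissipate in order to change the velocity.

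\begin{theorem}\label{thm:impact}
Suppose that (M1) and (M2) hold with any locally integrable input $\uu$. Then, for $0\le s<t$,
\begin{equation}\label{eq:impact}
\|\vv(t)-\vv(s)\|\le\sqrt{\frac{2\,\D((s,t])}{\sigma}}+\sqrt5\int_s^t\|\uu\| .
\end{equation}
The same holds with $\vv(0-)$ and $[0,t]$ in place of $\vv(s)$ and $(s,t]$.
\end{theorem}

A single impact with no input gives equality in \eqref{eq:impact}; this is the familiar estimate for a relaxed projection \cite{BC}. For $m$ impacts, the Cauchy--Schwarz inequality would lose a factor $\sqrt m$. The theorem shows that in a chain there is no loss. In the absence of input, no sequence of impacts produces a velocity change of a given size more cheaply than one impact does.

\subsection{A Criterion for Bounded Amplification}

\begin{theorem}\label{thm:bounded}
Suppose that the platoon is linearly stable. Let $a\ge\lambda_n\tau$, $b=\beta\tau$, and $\kappa\ge\kappa(\mathcal G)$. If
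\begin{equation}\label{eq:crit}
\Theta:=\sqrt{\frac{a(1+b)}{2\sigma}}+\sqrt{\frac{5a(a+2\kappa b)}{2(1-b)}}<1,
\end{equation}
then $\A\le C$, where $C$ depends only on $a,b,e,\kappa$. Moreover, in every motion all contact ceases after a finite time, and the platoon converges to its target spacing and a common velocity.
\end{theorem}

There is no restriction on the size of the disturbance, and neither $r$ nor $n$ enters the constant. The first term of \eqref{eq:crit} compares the energy supplied by outdated feedback with the energy lost in impacts. The second accounts for velocity changes made by the controller itself during one delay.

\section{Self-Sustained Cascades on Special Graph Topologies}\label{sec:special}

We now show that linear stability alone does not bound $\A$. The results of this section do not use \eqref{eq:stable}, but their hypotheses are compatible with it.

\subsection{Complete and Finite-Range Graphs}

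Consider either of the following families, indexed by even $n$:
\begin{itemize}
\item[(F1)] complete graphs with weight $\lambda/n$;
\item[(F2)] monotone graphs with fixed weights $k_1\ge\dots\ge k_p>0$ and $k_m=0$ for $m>p$, for which we set $\lambda=4(k_1+k_3+\cdots)$.
\end{itemize}
The path with weight $\lambda/4$ is the case $p=1$. In both families, $L$ multiplies the alternating vector $((-1)^i)_i$ by $\lambda$, except near the two ends in (F2).

\begin{theorem}\label{thm:pattern}
Consider (F1) or (F2), and let $a=\lambda\tau$ and $b=\beta\tau$. Suppose that one of the following holds.

\noindent\underline{\textup{Case (i)}}: $a(1+b/2)<1$ and $\displaystyle\sigma\le\frac{a/2}{1+(a+b)^2/\pi^2}$.

\noindent\underline{\textup{Case (ii)}}: $(a,b)\in[1.1,1.2]\times[0.2,0.25]$, and $e\in[0,1)$ is arbitrary.

\noindent Then there are $H,c>0$, independent of $n$, and initial data with $E_0=O(n)$ that have the following property. For each fixed $T$, in every motion, all but $O(\sqrt n)$ consecutive pairs collide with closing speed $c$ once every $2H$ time units throughout $[0,T]$. The constant in $O(\sqrt n)$ may depend on $T$. Consequently, $\A\to\infty$ as $n\to\infty$.
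\end{theorem}

In these motions each vehicle bounces between its two neighbors, and the delayed feedback restores exactly the energy lost at each impact. Only the ends of the platoon disturb the pattern. On a ring road with even $n$ and complete or cyclic communication, the same pattern continues forever. We do not claim that it attracts nearby motions.

The rectangle in Case (ii) lies in $S$, because $\zeta\sin\zeta\le1.2$ gives $\zeta<1.3$ and hence $\zeta\cot\zeta>0.36$. Thus a linearly stable path or complete graph can sustain even perfectly plastic collisions.

\subsection{The Path Graph}

The disturbance in Theorem \ref{thm:pattern} involves all vehicles. On the path, a push to a single vehicle can suffice.

\begin{theorem}\label{thm:front}
Consider the path graph with weight $k$, any $\beta>0$, and
\[
\sigma\le k\tau\le\tfrac12 .
\]
Suppose that the platoon travels in its target formation until time zero, when the rear vehicle receives an additional forward velocity
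\[
V\ge W_0:=\frac{2(1+k\tau)}{2+k\tau}\,\frac r\tau .
\]
Then, for every $n$ and in every motion, all $n-1$ consecutive pairs collide by time $(n-1)\tau$, each with closing speed at least $W_0$. In particular, $\A\ge(1-e^2)(n-1)/2$.
\end{theorem}

After a vehicle is struck, its controller receives the delayed report that the vehicle behind is approaching, and accelerates it toward the vehicle ahead. The vehicle ahead is struck before it has received any warning. The required speed $W_0$ is at most $1.2\,r/\tau$. For example, $e=1/2$, $k\tau=1/3$, and $\beta\tau=0.04$ satisfy both the hypothesis and \eqref{eq:stable} for every $n$.

\section{Time-delay Induced Threshold for Cascading Collisions}\label{sec:limit}

The conditions of Theorems \ref{thm:bounded} and \ref{thm:pattern} agree to first order in the delay.

\begin{corollary}\label{cor:threshold}
Fix $\lambda,\beta>0$ and $\kappa\ge1$. There are $C_1,\tau_0>0$ such that the following hold for $0<\tau\le\tau_0$.
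\begin{enumerate}
\item Every platoon with $\lambda_n\le\lambda$ is linearly stable.
\item If $0\le e\le1-\lambda\tau-C_1\tau^2$, then $\A$ is bounded uniformly over all $n$ and all graphs with $\lambda_n\le\lambda$ and $\kappa(\mathcal G)\le\kappa$.
\item If $1-\lambda\tau+C_1\tau^2\le e<1$, then $\A\to\infty$ along even $n$, both for paths with weight $\lambda/4$ and for complete graphs with weight $\lambda/n$.
\end{enumerate}
\end{corollary}

Both families in the third statement belong to the class in the second. Their threshold is therefore
\[
e=1-\lambda\tau+O(\tau^2).
\]
For small $\beta\tau$, linear stability permits $\lambda\tau$ up to nearly $\pi/2$. With nearly elastic impacts, bounded amplification on these families permits only about $1-e$. On the path, Theorem \ref{thm:front} applies from $\lambda\tau=4\sigma$, which is asymptotically twice this value.

\section{Case Studies}\label{sec:case}

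The first two examples use $\tau=0.04$ and $\beta=1$, as in \cite{LSM}.

\noindent\underline{Path Graph}:
With unit weights, $a=0.16$ and $b=0.04$. Theorem \ref{thm:bounded} gives bounded amplification for $e\le0.69$, and Theorem \ref{thm:pattern} gives unbounded amplification for $e\ge0.86$. A single push can run through the entire platoon for $e\ge12/13$.

\noindent\underline{Complete Graph}:
Twenty vehicles with unit weights give $\lambda=20$ and $a=0.8$. If $\lambda$ is held fixed as $n$ grows, the amplification is unbounded for $e\ge0.46$. In the linear model, nonadjacent gaps on this graph are independent \cite{LSM}. Nevertheless, at $e=1/2$ this tuning sustains collisions, while the path above has bounded amplification.

\noindent\underline{The Risk-Optimal Tuning}:
The best achievable risk on the complete graph in \cite{LSM} is reached when $(\lambda\tau,\beta\tau)$ minimizes the steady-state variance studied in \cite{SGM}. Numerically, the minimizer is near $(1.11,0.22)$; no proof here depends on this value. That point lies in the rectangle of Case (ii), where the amplification is unbounded for every $e\in[0,1)$.

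\section{Conclusion and Discussion}

When collisions exert forces, a delayed platoon needs a safety margin beyond linear stability. We gave a sufficient margin on every connected undirected graph and proved that it is sharp, to first order in the delay, on path and complete graphs. The two kinds of analysis complement each other: steady-state risk describes how likely a first collision is, while \eqref{eq:crit} ensures that the ensuing cascade ends in the absence of further noise.

We have not found the exact threshold at a fixed positive delay. It also remains open whether a single push can traverse arbitrarily long paths for $2\sigma<\lambda\tau<4\sigma$, and whether $\kappa$ can be removed from \eqref{eq:crit}. Persistent noise, actuator saturation, speed-dependent restitution, and controllers that shut down on contact are outside the present model.

\appendix

Rescaling time multiplies $L$ and $\beta$ by $\tau$ and leaves $\A$ unchanged. Except in the proof of Corollary \ref{cor:threshold}, we therefore take $\tau=1$ and $\beta=b$.

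\vspace{2mm}
\noindent\textbf{Proof of Lemma \ref{lem:exist}:}
On $[0,1)$ the input is a known bounded function. It suffices to construct a motion there, since we can then restart from $\vv(1-)$.

Fix a step $\delta=1/N$. At each time $m\delta$, add $\int_{m\delta}^{(m+1)\delta}\uu$ to the velocity. Then apply maps $T_i$ to pairs with $d_i\le0$ and $w_i<-\delta$ until no such pair remains, and move freely for time $\delta$. Each application dissipates at least $(1-e^2)\delta^2/4$, so the procedure terminates. The velocities are bounded by $\|\vv(0-)\|+\int_0^1\|\uu\|$. A gap that is nonpositive at the start of a step decreases at rate at most $\delta$ during that step. Hence all gaps are at least $-O(\delta)$.

The cumulative impulses are nondecreasing. They are uniformly bounded because the $\al_i$ are linearly independent. By Helly's theorem, along a subsequence the impulses and velocities converge pointwise and the positions converge uniformly. Take the right-continuous version of the limit. If $d_i(t)>0$, then pair $i$ receives no impulse in a fixed neighborhood of $t$ for small $\delta$. This proves (M1).

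For (M2), note that $T_i$ is $1$-Lipschitz. Indeed, it is a convex combination of the identity and the map that reflects the half-space $w_i<0$ onto $w_i>0$ and fixes all other points. Choose continuity points $s_1<t<s_2$ so close to $t$ that, for small $\delta$, only pairs touching at $t$ receive impulses on $[s_1,s_2]$. The approximate velocity $\vv^\delta(s_2)$ is then within
\[
\|\vv^\delta(s_1)-\vv(t-)\|+O(s_2-s_1+\delta)
\]
of the vector obtained by applying the same maps $T_i$ to $\vv(t-)$. Let $\delta\to0$ and then $s_1,s_2\to t$. For $t=0$, start directly from $\vv(0-)$. \hfill$\square$

\vspace{2mm}
\noindent\textbf{Proof of Lemma \ref{lem:basic}:}
If $t>0$ is a continuity point of $\vv$ and $d_i(t)=0$, then $d_i$ is differentiable at a minimum, so $w_i(t)=0$. The remaining contact times are countable. Thus $w_i=0$ almost everywhere for $\mu_i^c$, and the chain rule for functions of bounded variation gives \eqref{eq:energy}.

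If $d_i(t)=0$, then $w_i(t)\ge0$ by (M1) and right-continuity. By \eqref{eq:obtuse}, the maps $T_l$ with $l\ne i$ cannot increase $w_i$. Hence, if $c_i>0$, every sequence in (M2) that ends close enough to $\vv(t)$ contains $T_i$, and its first application has closing speed at least $c_i$. The total impulse of each pair and the total energy loss are continuous functions of the final velocity. Passing to the limit gives \eqref{eq:atom}. \hfill$\square$

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm:impact}:}
We first treat a finite sequence of moves leading from $\vv^0$ to $\vv^1$. A \emph{kick} adds an arbitrary vector to the velocity. A \emph{push} at pair $i$ moves it according to $\dd\vv=\al_i\,\dd p$ over a finite interval of a parameter $p$. Let $F$ be the sum of the norms of the kicks, and let $\bm J$ be the vector sum of the pushes. Define $R_\pm\ge0$ by
\[
R_\pm^2=2\int w_i^\pm\,\dd p .
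\]
Here and below, the integral runs over all pushes and $i$ is the pair being pushed. We claim that
\begin{equation}\label{eq:discrete}
\|\vv^1-\vv^0\|^2\le F^2+(R_++R_-+2F)^2 .
\end{equation}

\noindent\underline{Step 1: A comparison velocity.}
Let $\tilde\vv$ start at $\vv^0$ and ignore all kicks, and write $\tilde w_l=\al_l^T\tilde\vv$. During a push at pair $i$, set $\dd\tilde\vv=\al_i\,\dd p$ while $\tilde w_i<0$, and $\dd\tilde\vv=0$ otherwise. By \eqref{eq:obtuse}, each $\tilde w_l$ can increase only while it is negative. Thus every $\tilde w_l^+$ is nonincreasing along the whole sequence.

Put $\zz=\vv-\tilde\vv$ and $P=\int\tilde w_i^+\,\dd p$. At the end of the sequence, this monotonicity gives $\tilde\vv^T\bm J\le P$, that is,
\begin{equation}\label{eq:fwd}
(\vv^1)^T\bm J\le\zz^T\bm J+P .
\end{equation}
Now follow the running value of $N=\|\zz\|^2+2P$, which starts at zero. During a push, $N$ is constant while $\tilde w_i<0$. Otherwise,
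\[
\frac{\dd N}{\dd p}=2(w_i-\tilde w_i)+2\tilde w_i\le2w_i^+ .
\]
A kick increases $\sqrt N$ by at most its norm. Since $(\sqrt x+f)^2+x'\le(\sqrt{x+x'}+f)^2$ for $x,x',f\ge0$, induction over the moves gives
\begin{equation}\label{eq:N}
\|\zz\|^2+2P\le(R_++F)^2 .
\end{equation}

\noindent\underline{Step 2: Time reversal.}
The same moves in reverse order lead from $-\vv^1$ to $-\vv^0$. This preserves $\bm J$ and $F$ and exchanges $R_+$ and $R_-$. Step 1 therefore provides $\zz'$ and $P'\ge0$ with
\[
-(\vv^0)^T\bm J\le\zz'^T\bm J+P',\qquad\|\zz'\|^2+2P'\le(R_-+F)^2 .
\]
Let $\bm\Delta=\vv^1-\vv^0$. Adding \eqref{eq:fwd} and multiplying by two, we obtain
\[
\|\bm\Delta\|^2+\|\bm J\|^2-\|\bm\Delta-\bm J\|^2=2\bm\Delta^T\bm J\le\|\zz+\zz'\|^2+\|\bm J\|^2+2P+2P' .
\]
Here $\|\bm\Delta-\bm J\|\le F$. By \eqref{eq:N} and its reversed version,
\[
\|\zz+\zz'\|^2+2P+2P'\le(R_++R_-+2F)^2 .
\]
This proves \eqref{eq:discrete}, and hence $\|\bm\Delta\|\le R_++R_-+\sqrt5F$.

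An impact with closing speed $c$ is a push in which $w_i$ rises from $-c$ to $ec$, with $\dd w_i=2\,\dd p$. It contributes $c^2/2$ to $R_-^2$ and $e^2c^2/2$ to $R_+^2$. If all pushes are impacts, with total energy loss $\D$, then
\[
(R_++R_-)^2=\frac{(1+e)^2}{2}\sum c^2=\frac{2\D}{\sigma}.
\]

\noindent\underline{Step 3: General motions.}
Fix $\epsilon>0$. Select finitely many jumps in the interval so that the remaining jumps have total norm below $\epsilon$. By (M2), each selected jump is a finite sequence of impacts followed by an arbitrarily small kick. Choose these so that the kicks have total norm below $\epsilon$ and the impacts dissipate at most $\D((s,t])+\epsilon$.

Divide the time between selected jumps into finitely many intervals $I$ with $\int_I\|\uu\|+\sqrt2\sum_i\mu_i^c(I)<\epsilon$. Represent the velocity change on $I$ by pushes of lengths $\mu_i^c(I)$, followed by one kick containing the input and the unselected jumps. If $\mu_i^c(I)>0$, then $w_i$ vanishes somewhere in $I$ by Lemma \ref{lem:basic}, so $|w_i|\le5\epsilon$ during that push. These pushes add at most $10\epsilon\sum_i\mu_i^c((s,t])$ to each of $R_\pm^2$. Also $F\le\int_s^t\|\uu\|+2\epsilon$. Applying \eqref{eq:discrete} and letting $\epsilon\to0$ proves \eqref{eq:impact}. The argument on $[0,t]$ is identical. \hfill$\square$

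\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm:bounded}:}
Subtracting the means, we may assume $\yy,\vv\perp\bm 1$. Condition \eqref{eq:crit} implies $a<1/2$. Below, $C$ denotes constants depending only on $a,b,e,\kappa$.

Fix $T>0$. Keep the motion up to time $T$, and continue it under \eqref{eq:u} with no further contact forces. By \eqref{eq:stable} the continuation decays exponentially, so all integrals below are finite. Both \eqref{eq:energy} and Theorem \ref{thm:impact} remain valid for it. Indeed, their proofs use only the velocity equation, the jump rule, and the vanishing of $w_i$ almost everywhere for $\mu_i^c$.

Write $\D=\D([0,T])$, $\vv_\tau(t)=\vv(t-1)$, and $\yy_\tau(t)=\yy(t-1)$. Unmarked integrals are over $[0,\infty)$. Set
\[
X=\int_{-1}^\infty\vv^TL\vv,\qquad Y=\frac14\int(\vv-\vv_\tau)^TL(\vv-\vv_\tau).
\]
The definition of $E_0$ and the Cauchy--Schwarz inequality give
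\begin{equation}\label{eq:easy}
X-E_0\le\int\vv^TL\vv\le X,\qquad Y\le X,\qquad\int(\yy-\yy_\tau)^TL(\yy-\yy_\tau)\le X .
\end{equation}

\noindent\underline{Step 1: Energy balance.}
By \eqref{eq:energy} and \eqref{eq:easy},
\[
\D=E(0-)-\int\vv^TL\vv_\tau+b\int\vv^TL(\yy-\yy_\tau)\le2E_0+2Y-(1-b)X .
\]
Using first $Y\le X$ and then $\D\ge0$, we get
\begin{equation}\label{eq:DX}
\D\le(1+b)Y+2E_0,\qquad X\le\frac{2Y+2E_0}{1-b}.
\end{equation}

\noindent\underline{Step 2: The size of the input.}
Let $M=L$ if the graph is monotone, and $M=\lambda_nI$ otherwise. On $\bm 1^\perp$,
\[
M\preceq\kappa L,\qquad M\preceq aI,\qquad L^2\preceq ML\preceq aL .
\]
We claim that $\al_i^TM\yy\le0$ whenever $d_i=0$ and all gaps are nonnegative. For $M=\lambda_nI$ the value is $-\lambda_nr$. For a monotone graph, shifting the summation index in $(L\yy)_{i+1}$ gives
\[
\al_i^TL\yy=\sum_{l\ne i}k_{|i-l|}(d_i-d_l)+k_i\sum_{l\le i}(d_l-r)+k_{n-i}\sum_{l\ge i}(d_l-r),
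\]
where $1\le l<n$. The claim follows because $k_{i-l}\ge k_i$ for $l<i$, and $k_{l-i}\ge k_{n-i}$ for $l>i$.

The contact forces thus contribute nonpositively to $\dd(\yy^TM\vv)$. Since $|\yy(0)^TM\vv(0-)|\le CE_0$, integration yields
\[
b\int\yy^TML\yy_\tau\le\kappa X-\int\yy^TML\vv_\tau+CE_0 .
\]
Let $Z=\int_{-1}^\infty\yy^TML\yy$. By polarization and \eqref{eq:easy},
\[
\int\yy^TML\yy_\tau\ge Z-\frac a2X-CE_0 .
\]
Because $\yy_\tau^TML\vv_\tau$ is a total derivative,
\[
-\int\yy^TML\vv_\tau\le-\int(\yy-\yy_\tau)^TML\vv_\tau+CE_0\le aX+CE_0 .
\]
Hence $bZ\le(\kappa+a+ab/2)X+CE_0\le2\kappa X+CE_0$. The cross term in $\|\uu\|^2$ is also a total derivative, with integral $-b\|L\yy(-1)\|^2\le0$. Therefore
\begin{equation}\label{eq:U}
U:=\int\|\uu\|^2\le aX+b^2Z\le(a+2\kappa b)X+CE_0 .
\end{equation}

\noindent\underline{Step 3: Closing the estimate.}
For $t\ge1$, apply Theorem \ref{thm:impact} on $(t-1,t]$. For $t<1$, apply it on $[0,t]$ and use $\|\vv(0-)-\vv(t-1)\|\le\sqrt{8E_0}$. Each impact is counted for a set of times $t$ of length one. Taking $L^2$ norms in $t$ gives
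\[
2\sqrt Y\le\sqrt a\,\Big(\sqrt{2\D/\sigma}+\sqrt{5U}+\sqrt{8E_0}\Big).
\]
With \eqref{eq:DX} and \eqref{eq:U}, this becomes $\sqrt Y\le\Theta\sqrt Y+C\sqrt{E_0}$. Since $\Theta<1$, each of $Y,\D,X,Z$ is at most $CE_0$, uniformly in $T$. Letting $T\to\infty$ gives $\A\le C$.

The same bounds show that, in the original motion, $L\yy$ and its derivative are square integrable on $[0,\infty)$. Thus $L\yy(t)\to0$, and every gap tends to $r$. Contact therefore ceases after a finite time, and \eqref{eq:stable} gives convergence. \hfill$\square$

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm:pattern}:}

\noindent\underline{Step 1: A periodic pattern.}
For $H>0$, let $\omega=\pi/H$ and
\[
K_m=a\Big(1+\frac b{\jj m\omega}\Big)\exp(-\jj m\omega).
\]
All sums below are over positive odd $m$. In the ranges of $H$ that we use, $|K_m|<\omega$ for every $m$. Let $h$ be the function with $h(t+H)=-h(t)$ and
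\[
\dot h(t)=\frac2H\re\sum_m\frac{\exp(\jj m\omega t)}{\jj m\omega+K_m}.
\]
Without the terms $K_m$, this series is the square wave equal to $1/2$ on $(0,H)$. The difference $g$ of the two series has coefficients $O(m^{-2})$. Comparing coefficients gives
\begin{equation}\label{eq:g}
\dot h=\tfrac12+g\ \text{ on }(0,H),\qquad g(t+H)=-g(t),\qquad\dot g(t)=-a(\dot h+bh)(t-1).
\end{equation}
The function
\[
\Sigma(H)=-2g(0)=-\frac4H\sum_m\re\frac1{\jj m\omega+K_m}
\]
is continuous in $H$. Steps 2 and 3 find $H$ such that
\begin{equation}\label{eq:goal}
\Sigma(H)=\sigma,\qquad\dot h>0\ \text{ on }(0,H).
\end{equation}
Given \eqref{eq:goal}, define on the infinite chain
\[
y_i(t)=(-1)^i\,\frac{r\,h(t)}{2h(H)} .
\]
Odd gaps vanish exactly at even multiples of $H$, and even gaps exactly at odd multiples. At all times the gaps of one parity are at least $r$. Since $\dot h(0+)=(1-\sigma)/2$ and $\dot h(0-)=-(1+\sigma)/2$, the jumps obey \eqref{eq:T}. Between them, \eqref{eq:g} gives $\dot v_i(t)=-a(v_i+by_i)(t-1)$, which is the feedback law for an alternating state.

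\noindent\underline{Step 2: Case (i).}
Take $H\in[1/2,1]$, so that $|K_m|<1<\omega$. Antiperiodicity gives $\|h\|_\infty\le\frac H2\|\dot h\|_\infty$ and $\|g\|_\infty\le\frac H2\|\dot g\|_\infty$. By \eqref{eq:g},
\[
\|g\|_\infty\le\frac a2\Big(1+\frac b2\Big)\Big(\frac12+\|g\|_\infty\Big).
\]
Hence $\|g\|_\infty<1/2$, and $\dot h>0$ on $(0,H)$. At $H=1/2$ we have $\re K_m=a$, so $\Sigma(1/2)<0$. At $H=1$, the identity $\sum_m(m\pi)^{-2}=1/8$ gives
\[
\Sigma(1)=\sum_m\frac{4a}{a^2+\big(m\pi+\frac{ab}{m\pi}\big)^2}\ge\frac{a/2}{1+(a+b)^2/\pi^2}\ge\sigma .
\]
The intermediate value theorem yields \eqref{eq:goal}.

\noindent\underline{Step 3: Case (ii).}
Take $H\in[2,2.4]$, so that $\omega\in[5\pi/12,\pi/2]$ and $|K_m|<1.222<1.308<\omega$. Write $\jj\omega+K_1=P+\jj Q$, where
\[
P=a\Big(\cos\omega-\frac{b\sin\omega}\omega\Big),\qquad Q=\omega-a\Big(\sin\omega+\frac{b\cos\omega}\omega\Big).
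\]
The function $P$ decreases in $\omega$, and its endpoint values give $|P|\le0.2$. Also,
\[
0.08\le\omega-|K_1|\le Q\le\omega-1.1\sin\omega\le0.48 .
\]
Separate the first harmonic by writing $g=A\cos\omega t+B\sin\omega t+\rho(t)$. Then
\[
A=\frac2H\,\frac P{P^2+Q^2},\qquad B=\frac2\pi\Big(\frac{\omega Q}{P^2+Q^2}-1\Big)>0.79,
\]
because $Q/(0.04+Q^2)\ge1.72$ on $[0.08,0.48]$. Since $|K_m|<\omega$,
\[
\|\rho\|_\infty\le\frac2\pi\sum_{m\ge3}\frac1{m(m-1)}=\frac2\pi(1-\ln2)<0.2 .
\]
In the same way, the harmonics $m\ge3$ of $h$ sum to at most $0.2/\omega<0.16$ in absolute value. Those of $\dot h$ sum to $\frac12-\frac2\pi\sin\omega t+\rho$ on $(0,H)$, which is at most $0.7$ in absolute value. By \eqref{eq:g},
\[
\|\dot\rho\|_\infty\le1.2\,(0.7+0.04)<0.68\,\omega .
\]

At $H=2.4$ we have $0.08\le P\le0.2$ and $Q\le0.25$. Thus $A>0.9$ and $\Sigma(2.4)=-2(A+\rho(0))<0$. At $H=2$ we have $-P=2ab/\pi\in[0.14,0.2]$, so $-A\ge0.14/(0.14^2+0.48^2)=0.56$. There $|\re K_m|=ab/(m\omega)$, whence
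\[
|\rho(0)|\le\frac{0.3}{\omega^3}\sum_{m\ge3}\frac1{m(m-1)^2}<0.02 .
\]
Thus $\Sigma(2)>1$. Every $\sigma\in(0,1]$ therefore equals $\Sigma(H)$ for some $H\in(2,2.4)$.

Fix this $H$ and let $t\in(0,H)$. Let $t_0\in\{0,H\}$ be the nearer endpoint, and put $\phi=\omega|t-t_0|\in(0,\pi/2]$. Using $A=-\sigma/2-\rho(0)$ and $\rho(H)=-\rho(0)$, we obtain
\[
\dot h(t)=\Big[\frac12\mp\frac\sigma2\cos\phi+\rho(t_0)(1-\cos\phi)\Big]+B\sin\phi+\rho(t)-\rho(t_0),
\]
with the upper sign for $t_0=0$. The bracket is at least $0.3(1-\cos\phi)\ge0$. Moreover,
\[
|\rho(t)-\rho(t_0)|\le\min\{0.4,\ 0.68\phi\}<0.79\sin\phi .
\]
The last inequality follows from $0.79\sin0.6>0.44$, by concavity for $\phi\le0.6$ and by monotonicity beyond. This proves \eqref{eq:goal}.

\noindent\underline{Step 4: The finite platoon.}
Use the restriction of the pattern to vehicles $1,\dots,n$ as initial data, so that $E_0=O(n)$. Fix $T$. By \eqref{eq:energy}, $\|\vv(t)\|\le\|\vv(0-)\|+\int_0^t\|\uu\|$. Since $\|L\|$ is bounded in $n$, Gronwall's inequality bounds all speeds on $[0,T+1]$ by $V_n=C_T\sqrt n$. Choose $C_T$ so that this also bounds the speeds in the pattern, and put $\delta=\min\{1,r/(4V_n)\}$.

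Suppose that a block of vehicles has followed the pattern up to time $t\le T$, including the velocities at $t-$. In (F2), all but $p$ vehicles at each end of the block receive the inputs of the pattern on $[t,t+\delta)$. In (F1) all of them do, and we set $p=0$. Indeed, $\sum_iy_i\equiv0$ by conservation of momentum, so $u_i(t)=-a(v_i+by_i)(t-1)$.

Within the block, the gaps of one parity are at least $r$ at time $t$, and they stay positive on $[t,t+\delta]$. They divide the interior of the block into couples that touch no other vehicle. Each such couple with the correct inputs must follow the pattern, for the following reasons. Its center of mass is determined by the inputs, and so is its gap until the gap vanishes. At that time (M1) and (M2) force exactly the impact \eqref{eq:T}. Afterwards, any additional contact force could only make the gap larger than that of the pattern, which is positive, so no such force acts.

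The block thus loses at most $p+2$ vehicles at each end in time $\delta$. All but $O(\sqrt n)$ vehicles follow the pattern on $[0,T]$. By \eqref{eq:atom}, $\D([0,T])\ge c_0T(n-O(\sqrt n))$, with $c_0>0$ independent of $T$ and $n$. Hence $\liminf_n\A\ge c_1T$, with $c_1>0$ independent of $T$. Since $T$ is arbitrary, $\A\to\infty$. \hfill$\square$

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm:front}:}
Work in the frame in which the history is $\yy=0$. We construct times $t_2<\dots<t_n$, with $t_i\le i-1$, such that
\begin{itemize}
\item $y_l=0$ on $[-1,t_i]$ for all $l\ge i$;
\item $y_{i-1}$ is nondecreasing and convex on $[t_i-1,t_i]$, where it rises from $0$ to $r$;
\item $W:=v_{i-1}(t_i-)\ge W_0$.
\end{itemize}
No input acts before time $1$, and $V>r$. Thus these properties hold at $t_2=r/V$.

Suppose that they hold at $t_i$, with $i<n$. Let $\theta$ be the smaller of $1$ and the first $s$ at which some gap $d_l(t_i+s)$, $l\ge i$, vanishes. On $[t_i,t_i+\theta)$, the vehicles ahead of $i$ feel no force and stay at rest. Vehicle $i$ feels only forward contact forces and the input
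\[
u_i(t)=k(v_{i-1}+by_{i-1})(t-1)\ge k\,v_{i-1}(t-1)\ge0 .
\]
Its velocity is therefore nondecreasing. By \eqref{eq:atom},
\[
v_i(t_i)\ge\frac{1+e}2\,W=\frac W{1+\sigma}\ge\frac W{1+k}.
\]
Convexity gives $y_{i-1}(t_i+s-1)\ge r-(1-s)W$. Hence, for $0\le s<\theta$,
\[
v_i(t_i+s)\ge\frac W{1+k}+k\big(r-(1-s)W\big)\ge\ell(s):=\frac{W_0}{1+k}+kr-k(1-s)W_0 ,
\]
where we used $1/(1+k)\ge k$. Substituting $W_0=2r(1+k)/(2+k)$ gives
\[
\int_0^1\ell(s)\,\dd s=r,\qquad\ell(r/W_0)=W_0 .
\]
By the first identity, vehicle $i$ reaches vehicle $i+1$ within time $1$. It therefore does so at $t_{i+1}=t_i+\theta$. Its closing speed is at least $\max\{r/\theta,\ell(\theta)\}$. Since $\ell$ is increasing, the second identity shows that this is at least $W_0$. The first two properties hold at $t_{i+1}$ because $\theta\le1$ and $v_i$ is nondecreasing. This completes the induction.

Finally, take $V=W_0$. Then $E_0\le W_0^2/2$, while \eqref{eq:atom} gives total damage at least $(n-1)(1-e^2)W_0^2/4$. \hfill$\square$

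\vspace{2mm}
\noindent\textbf{Proof of Corollary \ref{cor:threshold}:}
Put $a=\lambda\tau$ and $b=\beta\tau$. For small $\tau$ we have $(a,b)\in S$ and $a(1+b/2)<1$. The second term of \eqref{eq:crit} is $O(\tau)$, so \eqref{eq:crit} takes the form $\sigma>\lambda\tau/2+O(\tau^2)$. Case (i) of Theorem \ref{thm:pattern} takes the form $\sigma\le\lambda\tau/2+O(\tau^3)$. The result follows because $e=(1-\sigma)/(1+\sigma)=1-2\sigma+O(\sigma^2)$ is decreasing in $\sigma$. \hfill$\square$

\end{document}
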